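\documentclass[aps,pra,amsmath,onecolumn,amssymb]{revtex4}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\bF}{{\bf F}}
\newcommand{\by}{{\bf y}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\cO}{{\cal O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\av}{\mathop{\rm av}}
\newcommand{\polylog}{{\rm polylog}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Quantum Data-Fitting with Any Non-Quadratic Convex Loss\\ Needs Almost Linearly Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a sparse, well-conditioned linear model, a quantum computer can estimate the quality of a least-squares fit to $N$ data points in time polylogarithmic in $N$ (Wiebe et al., Phys.~Rev.~Lett.~{\bf 109}, 050505 (2012)). We show that this is special to the square. For every convex loss that is not a polynomial of degree at most two, and every $\epsilon>0$, the same task needs $N^{1-\epsilon}$ quantum queries in the worst case. The hard models are known in advance and have $N/\polylog(N)$ parameters. Their sparseness and condition number, the data values and the inverse precision are all bounded by a power of $\log N$ that depends on $\epsilon$. The bound extends to fits with a small ridge penalty and to the Lasso. When the data are computed by a given circuit, we show that every such loss gives a problem as hard as learning with errors, even at constant sparseness and precision.
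\end{abstract}
\maketitle

Anyone who fits a model to data must decide how to penalize a discrepancy. The square is the traditional choice, but it is sensitive to outliers, and much of statistics uses other convex losses. Examples are the powers $|t|^p$, Huber's loss \cite{Huber}, and the quantile, logistic and hinge losses. Concise models are usually sought by adding an $\ell_1$ penalty, as in the Lasso \cite{Lasso}. On a classical computer the choice has little effect on the cost. If the objective is smooth and well conditioned, gradient descent minimizes it in a few passes over the data.

Wiebe, Braun and Lloyd \cite{WBL} used the linear-systems algorithm of Harrow, Hassidim and Lloyd \cite{HHL} to avoid making even one pass. For sparse, well-conditioned models, they estimate the quality of a least-squares fit, and prepare its parameters as a quantum state, at a cost logarithmic in the number $N$ of data points. Their algorithm has been accelerated and extended to weighted and regularized least squares \cite{CGJ,GSLW,CMP}. Exponential quantum advantages proposed for classification also use the squared loss \cite{RML,Zhao}. It is natural to ask which other losses allow such an algorithm, or at least a quadratic speedup.

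The lower bounds that we know of do not answer this question. Chen and de Wolf \cite{CdW} prove bounds of order $\sqrt M$ for the Lasso and $M$ for ridge regression with $M$ parameters. They consider dense data and ask for a classical solution vector, and in that setting the squared loss is itself hard. Bounds for general convex optimization \cite{GKNS,Childs,Aug} treat the objective as a black box, and some of their hard instances are again quadratic. Bounds for nonlinear differential equations \cite{Liu,Ameri} concern particular dynamical systems.

Here we answer the question for all convex losses. If the cost may be polynomial in the sparseness, the condition number, the size of the data values and the inverse precision, then the best exponent of $N$ is $0$ for a quadratic loss and $1$ for every non-quadratic one. An arbitrarily small smooth perturbation of the square therefore removes the exponential speedup in the worst case, and leaves no polynomial speedup in its place.

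The proof starts from Forrelation \cite{AA}, which alternates Fourier transforms and entrywise products along a path. That problem is easy for quantum algorithms and almost maximally hard for classical ones \cite{BS,SSW}. We show that a branching version is almost maximally hard for quantum algorithms as well. We then show that every non-quadratic convex loss can multiply signs, so that a single fit evaluates the whole tree. We use the polynomial method \cite{BBCMW} and the randomized rounding of Raz and Tal \cite{RT}. The plan of iterating a degree amplification step a constant number of times comes from Bun and Thaler \cite{BT}, although our step is different from theirs.

\bigskip
\emph{Fitting with a general loss}---
Fix a convex function $\rho:\mathbb{R}\to\mathbb{R}$. We call it \emph{non-quadratic} if it is not a polynomial of degree at most two. No smoothness, symmetry or growth condition is assumed. For a real $N\times M$ matrix $\bF$ of fit functions and data $\by\in\mathbb{R}^N$, the fit quality is
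\begin{equation}
E=\inf_{\blam\in\mathbb{R}^M}\ \frac1N\sum_{i=1}^N\rho\big((\bF\blam-\by)_i\big).\label{eq:E}
\end{equation}
An instance is \emph{$\Lambda$-regular} if each row and column of $\bF$ has at most $\Lambda$ nonzero entries, all $M$ singular values of $\bF$ lie in $[1/\Lambda,\Lambda]$, and $|y_i|\le\Lambda$ for all $i$. We write $|\cdot|$ for the Euclidean norm and $\av$ for an arithmetic mean. Implicit constants may depend on $\rho$ and $\epsilon$.

For $\rho(t)=t^2$, the number $NE$ is the squared norm of the projection of $\by$ onto the kernel of $\bF^T$. Two queries prepare a state whose flagged component is $\by/(\Lambda\sqrt N)$. Applying the projection by singular value thresholding \cite{GSLW} and sampling the flag gives $E$ within $1/\Lambda$ in time ${\rm poly}(\Lambda,\log N)$. This is the result of \cite{WBL} in its present-day form. Every convex loss of degree two reduces to this one by shifting and scaling.

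From now on $\rho$ is non-quadratic. We impose linear equations on $\blam$ with pairs of rows. For any $t_0$ and any $\tau\neq0$, the function
\begin{equation}
\psi(v)=\rho(t_0+\tau v)+\rho(t_0-\tau v)-2\rho(t_0)\label{eq:psi}
\end{equation}
is even and convex and vanishes at $0$. It is not identically zero, since $\rho$ is not affine. Choose an integer $c_\psi\ge1$ with $\psi(c_\psi)\ge1$. Then $\psi(v)\ge\max\{0,|v|/c_\psi-1\}$, and hence
\begin{equation}
\psi(Wv)\ge X|v|-\theta\qquad\text{whenever } X>0,\quad 0<\theta\le1,\quad W\ge c_\psi X/\theta.\label{eq:spring}
\end{equation}

We prove three results: the query bound, its extension to regularized fits and to the state $\ket{\blam}$, and a hardness result for efficiently computed data. Some elementary ingredients are proved in the appendices.

\bigskip
\emph{1. Estimating Fit Quality}---

{\flushleft\emph{Input}: A $\Lambda$-regular instance $(\bF,\by)$.}

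{\flushleft\emph{Output}: A number that is within $1/\Lambda$ of $E$ with probability at least $2/3$.}

{\flushleft\emph{Computational Model}: The algorithm knows $\bF$ and has unlimited computing power. One query is either a call to an oracle for the entries of $\by$, which may be made in superposition, or a copy of the state $\ket{\by}=\by/|\by|$.}

{\flushleft\emph{Query Complexity} ({\bf Theorem 1}): For every non-quadratic convex $\rho$ and every $0<\epsilon<1$ there is a constant $C$ with the following property. For infinitely many $N$ there is a matrix $\bF$ for which this task, with $\Lambda=(\log N)^C$, requires at least $N^{1-\epsilon}$ queries.}

\medskip
\emph{Analysis}---
We encode one bit $b$ in random data so that no polynomial of low degree can detect it. We then build a fit whose quality reveals $b$.

\medskip
\emph{Hiding a bit}---
Fix an integer $c>3/\epsilon$ and a power of two $k=2^d\ge32c$. Let $r$ tend to infinity, and put
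\[
B=2^r,\qquad n=B^c,\qquad \Gamma=\log_2n .
\]
Divide $\{1,\dots,n\}$ into blocks of size $B$. Let $H$ be the $n\times n$ orthogonal matrix that applies the Hadamard transform, with entries $\pm B^{-1/2}$, to each block. Appendix~\ref{app:perm} gives permutations $\pi_1,\dots,\pi_k$ of $\{1,\dots,n\}$ such that
\begin{equation}
\sum_{j=1}^k\#\{\text{blocks that meet }\pi_j(S)\}\ge k|S|/2\qquad\text{whenever }|S|\le n/B^2.\label{eq:expand}
\end{equation}
Let $U_j=H\Pi_j$, where $\Pi_j$ moves coordinate $i$ to position $\pi_j(i)$.

We also need a bounded substitute for a linear function, which we obtain by truncating the arcsine series as in \cite{vAGGW}. Write $\arcsin u=\sum_{j\ge0}\gamma_ju^{2j+1}$, where $\gamma_j>0$ and $\sum_j\gamma_j=\pi/2$. Put
\[
\varphi(t)=\frac2\pi\sum_{j=0}^{\Gamma}\gamma_j\sin^{2j+1}\frac{t}{2\Gamma+1},\qquad G=\frac{\pi(2\Gamma+1)}2\le4\Gamma .
\]
Then $\varphi$ is a trigonometric sum with frequencies in $[-1,1]$, and $|\varphi|\le1$ on the whole real line. For $|t|\le\Gamma$ the sine has modulus at most $1/2$, so
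\begin{equation}
|\varphi(t)-t/G|\le n^{-2}\qquad(|t|\le\Gamma).\label{eq:phi}
\end{equation}

Let $R=\polylog(n)$ be an integer, to be fixed below. One \emph{round} of encoding treats a string $x\in\{\pm1\}^n$ as follows.
\begin{enumerate}
\item Choose \emph{shares} $a^1,\dots,a^k\in\{\pm1\}^n$ uniformly at random, subject to their entrywise product being $x$.
\item For each share $a^j$ draw $R$ strings in $\{\pm1\}^n$, called its \emph{samples}. Given the shares, all entries are independent, and entry $i$ of each sample of $a^j$ has mean $\varphi((U_ja^j)_i)$.
\end{enumerate}
The next round treats each of the $kR$ samples independently in the same way. To hide $b\in\{\pm1\}$, start from $(b,\dots,b)$ and perform $L=4c$ rounds. The samples from the last round form the \emph{encoding} of $b$. Only $\polylog(n)$ strings occur in the process.

\medskip
\emph{Reducing the degree}---
The degree of a function of $\pm1$ variables is the degree of its multilinear polynomial.

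{\flushleft{\bf Lemma 1.} Apply one round to a list $x$ of at most $n$ strings. Let $p$ be a function of the resulting samples with $|p|\le2$ and degree at most $D$, where $0<D\le n/B^3$. Then $Q(x)=\Ex\,p$ is everywhere within $4/n^2$ of a function of degree at most $DB^{-1/4}$.}

\medskip
\emph{Proof.}
Collect all the shares in one vector $a$, and let $U$ be the corresponding direct sum of the matrices $U_j$. Call two positions of $a$ \emph{neighbors} if they belong to the same share, say the $j$th share of some string, and $\pi_j$ sends them to the same block.

The conditional expectation $h(a)=\Ex[p\,|\,a]$ is the multilinear polynomial of $p$ evaluated at the means $\varphi((Ua)_i)$. This formula defines $h$ for all real $a$. We have $|h|\le2$ everywhere, because the means lie in $[-1,1]$. Each monomial contains at most $D$ factors $\varphi$. Thus for any real vector $\sigma$, the function $t\mapsto h(a+t\sigma)$ is a trigonometric sum with frequencies of modulus at most $D\|U\sigma\|_\infty$.

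Bernstein's inequality states that an entire function $f$ of exponential type $\Omega$ that is bounded on $\mathbb{R}$ satisfies $\sup_{\mathbb{R}}|f'|\le\Omega\sup_{\mathbb{R}}|f|$ \cite{Boas}. Applying it $q$ times gives
\[
|\partial_\sigma^qh|\le2\,(D\|U\sigma\|_\infty)^q .
\]
Let $J$ be a set of $q$ positions of $a$, and let $\partial_J=\prod_{i\in J}\partial_i$. If $\sigma$ consists of independent uniform signs on $J$ and of zeros elsewhere, then $q!\,\partial_J=\Ex_\sigma[(\prod_{i\in J}\sigma_i)\,\partial_\sigma^q]$. Therefore
\begin{equation}
|\partial_Jh|\le2\,(eD\chi_J/q)^q,\qquad\chi_J=\max_\sigma\|U\sigma\|_\infty.\label{eq:mixed}
\end{equation}
We always have $\chi_J\le B^{1/2}$. If $J$ contains no two neighbors, then $\chi_J=B^{-1/2}$.

Now let $S$ be a set of $\ell$ positions of $x$, and let $S'$ be the $k\ell$ corresponding positions of $a$. When $x$ is uniform, so is $a$. The coefficient of $\prod_{i\in S}x_i$ in $Q$ is therefore
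\[
\hat Q(S)=\Ex_a\Big[h(a)\prod_{i\in S'}a_i\Big].
\]
For $J\subseteq S'$, the mean of $h(a)\prod_{i\in J}a_i$ over the signs in $J$ equals the mean of $\partial_Jh$ over the cube $[-1,1]^J$. Hence $|\hat Q(S)|\le\sup|\partial_Jh|$.

Suppose that $\ell>DB^{-1/4}$, and take $q=k\ell/2$. If $\ell\le n/B^2$, apply (\ref{eq:expand}) to each string to choose $J\subseteq S'$ with no two neighbors. Then $eD\chi_J/q\le(2e/k)B^{-1/4}$. If $\ell>n/B^2$, then $D<\ell/B$, and any $J\subseteq S'$ of size $q$ gives $eD\chi_J/q\le(2e/k)B^{-1/2}$. In both cases (\ref{eq:mixed}) yields
\[
|\hat Q(S)|\le2B^{-k\ell/8}\le2n^{-4\ell}.
\]
There are at most $n^{2\ell}$ sets of size $\ell$. Deleting all monomials of degree greater than $DB^{-1/4}$ thus changes $Q$ by at most $\sum_{\ell\ge1}2n^{-2\ell}\le4/n^2$. \hfill$\square$

\medskip
Let $p$ be a function of the encoding with values in $[0,1]$ and degree at most $n/B^3$. Apply Lemma 1 to the rounds in reverse order. The successive approximations remain bounded by $2$. Since $B^{L/4}=n$, the last one has degree less than $1$ and so is constant. Consequently
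\begin{equation}
\big|\,\Ex[p\,|\,b=1]-\Ex[p\,|\,b=-1]\,\big|\le8L/n^2.\label{eq:hidden}
\end{equation}

\medskip
\emph{Multiplying with a convex loss}---
Undoing a round takes a linear map followed by entrywise products. The next lemma supplies the products, and it is the only step that fails for a loss of degree two. It is proved in Appendix~\ref{app:mult}.

{\flushleft{\bf Lemma 2.} There are constants $g_0$ and $\alpha$, nonzero constants $\tau$ and $\tau'$, and positive constants $C_0$ and $\beta_0$ with the following property. For every large integer $P$ there are numbers $t_1,\dots,t_P$, bounded independently of $P$, such that}
\[
g(u,v,z)=\frac1{4P}\sum_{j=1}^P\ \sum_{\sigma_1,\sigma_2=\pm1}\rho\big(t_j+\sigma_1\tau u+\sigma_2\tau v+\sigma_1\sigma_2\tau'z\big)
\]
satisfies, for all signs $a,a'$, all real $u,v,z$ and all $0<\beta\le\beta_0$,
\begin{align}
g(u,v,z)&\ge g_0+\alpha\big[a(u-a)+a'(v-a')\big]+\beta|z-aa'|-C_0(\beta^2+1/P),\label{eq:glow}\\
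g(u,v,aa')&\le g_0+C_0(\eta+1/P)\qquad\text{if }|u-a|,|v-a'|\le\eta\le1.\label{eq:gup}
\end{align}

The function $g$ pulls $z$ toward the product $aa'$. It also exerts a force on its inputs. At the intended point this force is proportional to the signs $a$ and $a'$ themselves, which will let us follow it backward through the Hadamard transforms.

\medskip
\emph{Building the fit}---
Generate the $k=2^d$ shares by $d$ layers of \emph{splittings}. A splitting replaces a string $x$ by a uniform string $a$ and the string $a'$ with entries $a'_i=x_ia_i$. The whole process is then a tree with $K=dL$ layers of splittings, numbered from the root. For each splitting introduce parameter vectors $u,v,z\in\mathbb{R}^n$, intended to hold $a,a',x$. We connect $u$ to the next layer as follows, and treat $v$ in the same way.
\begin{itemize}
\item If $a$ is split again, identify $u$ with the vector $z$ of that splitting.
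\item Otherwise $a$ is a share, say the $j$th. Let $\bar z$ be the mean of the vectors $z$ belonging to the splittings of its $R$ samples. In the last round, let $\bar z$ be the mean of the samples themselves. Write $U_j^T=O_r\cdots O_1$, where each $O_l$ is a Hadamard gate on one bit of the index and the permutation is absorbed into $O_r$. Introduce parameter vectors $w_0,\dots,w_{r-1}$, put $w_r=u$, and define the \emph{defects}
\[
e_0=w_0-G\bar z,\qquad e_l=w_l-O_lw_{l-1}\quad(1\le l\le r).
\]
\end{itemize}

Let $\blam$ consist of all these parameters. Set
\[
m_1=\Gamma,\qquad m_{\nu+1}=(\Gamma m_\nu)^3,\qquad\omega=m_K^3,\qquad P=\omega^2,\qquad R=\Gamma^6\omega^2 .
\]
Fix any $\psi$ of the form (\ref{eq:psi}). Let $W$ be the least value allowed by (\ref{eq:spring}) when $X=\Gamma^2\omega$ and $1/\theta$ is $\Gamma$ times the number of defect vectors. Since $K$ is constant, all these numbers are polylogarithmic in $n$. The slope of $\rho$ is bounded away from zero on some ray, so there are constants $t_*,\tau_*$ with $|t_*|\ge1$ and $|\rho(t_*+\tau_*)-\rho(t_*-\tau_*)|\ge3$. Define
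\begin{equation}
\Phi(\blam)=\sum_{\nu=1}^Km_\nu^3\av_{\text{layer }\nu,\ i}g(u_i,v_i,z_i)+\sum_{\text{defects }e}\av_i\psi\big(W(e)_i\big)+\av_i\rho\big(t_*+\tau_*z^{\rm root}_i\big).\label{eq:Phi}
\end{equation}

Let $Z$ be $4P$ times the number of splittings in layer $K$. The number of splittings in any layer divides the number in layer $K$. Up to a known additive constant, $nZ\Phi$ is therefore a sum of $N=n\,\polylog(n)$ terms of the form $\rho(\text{affine function of }\blam)$, with repetitions allowed. These terms define $\bF$ and $\by$. The encoding enters only through the constant terms of the defects $e_0$ in the last round. Thus $\bF$ is fixed, and each $y_i$ depends on at most $R$ bits of the encoding.

The sparseness of $\bF$ and the entries of $\bF$ and $\by$ are polylogarithmic, and hence so is the norm of $\bF$. To bound the least singular value, first note that the four sign choices in $g$ contribute
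\[
4(\tau^2u_i^2+\tau^2v_i^2+\tau'^2z_i^2)
\]
to $|\bF\blam|^2$. The remaining parameters satisfy $|w_l|\le|w_r|+\sum_{l'\ge1}|e_{l'}|$, and the entries of these defects, multiplied by a nonzero constant times $W$, are entries of $\bF\blam$. It follows that $|\blam|=\cO(\Gamma)|\bF\blam|$. The instance is therefore $\polylog(N)$-regular.

\medskip
\emph{Evaluating the fit}---
Let $\blam^*$ be the point at which each $z$ equals its intended string $x$ and all defects vanish. Stars will denote values at this point. For a general $\blam$, put
\[
\Delta_\nu=\av_{\text{layer }\nu,\ i}|z_i-x_i|,\qquad\Delta_{K+1}=0,\qquad\Xi=\sum_{\text{defects }e}\av_i|(e)_i| ,
\]
and let $\Phi_b=g_0\sum_\nu m_\nu^3+\rho(t_*+\tau_*b)$.

{\flushleft{\bf Lemma 3.} With probability $1-o(1)$ over the encoding process,}
\begin{equation}
\Phi(\blam^*)\le\Phi_b+o(1),\qquad\text{and}\qquad\Phi(\blam)\ge\Phi_b+\Delta_1-o(1)\quad\text{uniformly in }\blam.\label{eq:value}
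\end{equation}

\emph{Proof.}
For a $j$th share $a$, put $\xi_l=O_{l+1}^T\cdots O_r^Ta$, so that $\xi_r=a$ and $\xi_0=U_ja$. The share is uniformly distributed. By Hoeffding's inequality, a given entry of $\xi_l$ exceeds $\Gamma$ in modulus with probability at most $2\exp(-\Gamma^2/2)$. The same bound holds for the event that a given entry of $U_j^T(\bar z^*-\Ex[\bar z^*|a])$ exceeds $\Gamma/\sqrt R$ in modulus. There are $n\,\polylog(n)$ such events, so with probability $1-o(1)$ none occurs. In that case (\ref{eq:phi}) and $u^*=GU_j^T\bar z^*$ give
\begin{equation}
\|\xi_l\|_\infty\le\Gamma,\qquad\|u^*-a\|_\infty\le G\Big(\frac{\Gamma}{\sqrt R}+\frac{\sqrt B}{n^2}\Big)\le\eta:=\frac8{\Gamma\omega}.\label{eq:flat}
\end{equation}
If $a$ is split again, then $u^*=a$ exactly. The first claim now follows from (\ref{eq:gup}), because $\omega(\eta+1/P)=o(1)$.

For the second claim we bound the linear terms in (\ref{eq:glow}). If $a$ is a share, telescoping gives
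\[
\langle a,u-u^*\rangle=\sum_{l=0}^r\langle\xi_l,e_l\rangle+G\langle\xi_0,\bar z-\bar z^*\rangle .
\]
By (\ref{eq:flat}), it follows that
\[
\big|\av_ia_i(u_i-a_i)\big|\le\eta+\Gamma\Xi+4\Gamma^2\av_i|\bar z_i-\bar z_i^*| .
\]
If $a$ is split again, the same bound holds trivially with the next vector $z$ in place of $\bar z$. Each splitting in layer $\nu+1$ feeds exactly one input in layer $\nu$, and all inputs in a layer are fed by equally many splittings. Averaging (\ref{eq:glow}) over layer $\nu$, with $\beta=m_\nu^{-2}$, therefore gives
\[
m_\nu^3\av g\ \ge\ m_\nu^3g_0+m_\nu\Delta_\nu-2|\alpha|m_\nu^3\big(\eta+\Gamma\Xi+4\Gamma^2\Delta_{\nu+1}\big)-C_0\Big(\frac1{m_\nu}+\frac{m_\nu^3}P\Big).
\]

Sum these inequalities over $\nu$, and take $n$ large. The term $m_{\nu+1}\Delta_{\nu+1}=\Gamma^3m_\nu^3\Delta_{\nu+1}$ exceeds the negative multiple of $\Delta_{\nu+1}$ from the preceding layer. By the choice of $W$, the middle sum in (\ref{eq:Phi}) is at least $\Gamma^2\omega\Xi-1/\Gamma$, which absorbs all multiples of $\Xi$. By convexity, the last term of (\ref{eq:Phi}) is at least $\rho(t_*+\tau_*b)-\cO(\Delta_1)$. The remaining errors total $\cO(1/\Gamma)$. We obtain $\Phi\ge\Phi_b+(\Gamma-\cO(1))\Delta_1-\cO(1/\Gamma)$. \hfill$\square$

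\medskip
\emph{Counting queries}---
Choose $C$ so that the instance is $\Lambda$-regular and $\Lambda\ge N/(nZ)$. An estimate of $E$ within $1/\Lambda$ gives $\inf\Phi$ within $1$. Since $|\Phi_1-\Phi_{-1}|\ge3$, Lemma 3 shows that the estimate determines $b$ with probability at least $2/3-o(1)$.

At least $n$ entries of $\by$ have modulus $|t_*|\ge1$. Rejection sampling therefore produces a copy of $\ket{\by}$ from $\polylog(N)$ entry queries, with failure probability at most $N^{-2}$. So it suffices to consider algorithms that make only entry queries.

If there are $T$ of these, the probability of answering $b=1$ is a function of the encoding with values in $[0,1]$ and degree at most $2RT$ \cite{BBCMW}. Its two conditional means differ by at least $1/3-o(1)$. By (\ref{eq:hidden}),
\[
2RT>n/B^3=n^{1-3/c}.
\]
Since $3/c<\epsilon$ and all other losses are polylogarithmic, Theorem 1 follows. \hfill$\square$

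\bigskip
\emph{2. Regularized Fits and Preparing $\ket{\blam}$}---
Reference~\cite{WBL} also prepares the optimal parameters as a state and searches for concise models. The construction above applies to versions of both tasks.

{\flushleft\emph{Input and Computational Model}: As in Theorem 1, with $\rho$ non-quadratic and convex.}

{\flushleft\emph{Output}: Any one of the following.}
\begin{enumerate}
\item[(a)] The infimum of $N^{-1}\big[\sum_i\rho((\bF\blam-\by)_i)+\mu|\blam|^2\big]$ within $1/\Lambda$, for a given $0\le\mu\le\mu_0$.
\item[(b)] A state within trace distance $1/\Lambda$ of the normalized minimizer in (a), for $\mu=\mu_0$.
\item[(c)] The Lasso value $\min_{\blam}N^{-1}\big[|\bF\blam-\by|^2+\|\blam\|_1\big]$ within $1/\Lambda$.
\end{enumerate}

{\flushleft\emph{Query Complexity} ({\bf Theorem 2}): For every $0<\epsilon<1$ and infinitely many $N$, each task requires $N^{1-\epsilon}$ queries for a suitable matrix $\bF$ and suitable $\Lambda$ and $1/\mu_0$ that are polylogarithmic in $N$.}

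\medskip
\emph{Analysis}---
It suffices to recover $b$ from polylogarithmically many outputs. Each parameter vector in $\blam^*$ has norm at most $G\sqrt n$, so $|\blam^*|^2\le G^2N$. Put $\mu_0=nZ/(\Gamma G^2N)$. The penalty adds $\mu|\blam|^2/(nZ)$ to $\Phi$. This is nonnegative everywhere and at most $1/\Gamma$ at $\blam^*$. Thus (\ref{eq:value}) remains true, which proves (a).

For (b), add $n$ reference parameters $z'_i$, equal to $1$ in $\blam^*$, and add the term $\av_i\psi(W(z'_i-1))$ to $\Phi$. By (\ref{eq:spring}) and (\ref{eq:value}), the regularized minimizer $\hat{\blam}$ satisfies
\[
\Delta_1+\av_i|z'_i-1|+\mu_0|\hat{\blam}|^2/(nZ)=o(1).
\]
In particular $|\hat{\blam}|^2\le n\,\polylog(n)$. Let $\ket{s}$ and $\ket{s'}$ be the uniform superpositions over the coordinates of $z^{\rm root}$ and $z'$. In the state $\hat{\blam}/|\hat{\blam}|$, the observable $\ket{s}\bra{s'}+\ket{s'}\bra{s}$ has expectation $2n(b+o(1))/|\hat{\blam}|^2$. For a large enough polylogarithmic $\Lambda$, its sign can be found from $\polylog(N)$ approximate copies.

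For (c), take the instance of Theorem 1 for the Huber loss $\rho(t)=\min_\zeta\{(t-\zeta)^2+|\zeta|\}$. Use parameters $\blam'=(\blam/V,\bm\zeta)$ with $\bm\zeta\in\mathbb{R}^N$, and the objective
\[
|\bF\blam-\bm\zeta-\by|^2+V^{-2}|\blam'|^2+\|\blam'\|_1 .
\]
For polylogarithmic $V$, this is a $\polylog(N)$-regular Lasso instance with at most $3N$ rows. Without the nonnegative terms $V^{-2}|\blam'|^2$ and $\|\blam\|_1/V$, minimizing over $\bm\zeta$ gives exactly the Huber fit. At $\blam^*$, the optimal $\bm\zeta$ in that minimization has $|\bm\zeta|\le|\bF\blam^*-\by|\le\sqrt N\,\polylog(N)$. Both extra terms are therefore $o(nZ)$ at this point if $V$ is large enough, and the Lasso value determines $b$. \hfill$\square$

\medskip
If $\rho$ has a Lipschitz derivative, the objective in (a) with $\mu=\mu_0$ is smooth and strongly convex, with a polylogarithmic condition number. Classical gradient descent then needs only polylogarithmically many passes over the data. Theorem 2 shows that this cost is nearly optimal for a quantum computer too.

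\bigskip
\emph{3. Efficiently Computed Data}---
The main intended inputs in \cite{WBL} are data produced by a computation, and a query bound says nothing once the circuit is visible. A different construction covers this case. It has a smaller exponent of $N$, but uses constant sparseness and precision.

{\flushleft\emph{Input}: An instance in which $\bF$ has at most $8$ nonzero entries in each row and column, the singular values of $\bF$ lie between $\Omega(1)$ and $\cO(\log^{3/2}N)$, and $|y_i|=\cO(1)$. The positions and bits of the nonzero entries of $\bF$ are computable in polynomial time.}

{\flushleft\emph{Output}: An estimate of $E$ within a constant $\delta$, with probability at least $2/3$.}

{\flushleft\emph{Complexity} ({\bf Theorem 3}): For every non-quadratic convex $\rho$ there is a $\delta>0$ for which this task requires $\Omega((N/\log N)^{1/6})$ queries for infinitely many $N$. If $\by$ is instead given by a classical circuit, a polynomial-time quantum algorithm for the task would solve the learning with errors problem of Appendix~\ref{app:lwe} in polynomial time.}

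\medskip
\emph{Analysis}---
We reuse letters from part 1 with new meanings. Let $f$ be a function on $\{0,1\}^n$ that takes each value at most twice. Call an input \emph{paired} if it shares its value with another, and let $\vartheta$ be the fraction of paired inputs. We will distinguish $\vartheta=0$ from $\vartheta\ge1/2$. With an oracle for $f$ this takes $\Omega(2^{n/3})$ quantum queries, even if $\vartheta\in\{0,1\}$ \cite{AS}. With a circuit for $f$ it solves learning with errors (Appendix~\ref{app:lwe}). The loss will play the role that index erasure plays in \cite{ATS}.

Choose rational $t_0,\tau$ in (\ref{eq:psi}) such that
\[
\Delta:=\psi(2)/4-\psi(1)\ne0 .
\]
This is possible because $4\Delta$ is the fourth central difference of $\rho$. If it vanished for all rational choices, it would vanish for all real ones. Every mollification of $\rho$ would then be a convex polynomial of degree at most three, hence of degree at most two, and so would $\rho$. Let $\psi'(1)$ and $\psi'(2)$ be subgradients, and let $G\ge1$ be an integer that bounds both. Fix a rational $0<\theta\le\min\{1,|\Delta|/100\}$, and then a small constant $\eta$ that is a power of $1/4$.

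Put $m=n+\log_2(1/\eta)$ and $k=n+m$. Let $g$ be $f$ followed by a three-wise independent hash into $\{0,1\}^m$. Call $x$ \emph{good} if no value of $f$ other than $f(x)$ is hashed to $g(x)$, and \emph{fair} if at most one is. By Markov's inequality, with probability at least $0.98$ at most a fraction $100\eta$ of the inputs fail to be good and at most a fraction $100\eta^2$ fail to be fair.

Choose $2k$-wise independent uniform signs $\sigma(x)$. For a weight function $\omega$ on the inputs, define a vector on $\{0,1\}^n\times\{0,1\}^m$ by
\[
v_0[\omega](x,z)=\sqrt\eta\ \omega(x)\,\sigma(x)\,(-1)^{z\cdot g(x)} .
\]
Let $H_j$ be the Hadamard gate on bit $j$ for $1\le j\le k$, and the identity for other $j$. Define $v_j[\omega]$ for all integers $j$ by $v_j[\omega]=H_jv_{j-1}[\omega]$. Then
\begin{equation}
v_k[\omega](u,w)=\sum_{x:\,g(x)=w}\omega(x)\,\sigma(x)\,(-1)^{u\cdot x}.\label{eq:bucket}
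\end{equation}

As in the hardness proof of \cite{HHL}, the parameters record the history of this circuit. They are vectors $\lambda_j\in\mathbb{R}^{2^k}$ for $-k<j\le2k$. With $e_j=\lambda_j-H_j\lambda_{j-1}$, and with $\psi$ summed over the entries of a vector, put
\[
S(\blam)=\sum_{j=1-k}^{0}\psi\big(A(\lambda_j-v_0[1])\big)+\sum_{j=2-k}^{2k}\psi(We_j)+\sum_{j=k+1}^{2k}\psi(\lambda_j),
\]
where $A=Gc_\psi/(\theta\sqrt\eta)$ and $W=\lceil4Gk^{3/2}c_\psi/(\theta\eta)\rceil$. This is a fit with $N=2(5k-1)2^k$ rows and $E=\rho(t_0)+\inf S/N$.

Each parameter occurs in at most $8$ rows, each row contains at most $3$ parameters, and $\|\bF\|=\cO(W)$. Comparing each $\lambda_j$ for $j\le k$ with whichever of $\lambda_{j+k}$ and $\lambda_{j+2k}$ occurs in the last sum gives
\[
|\blam|^2\le5\sum_{j>k}|\lambda_j|^2+8k^2\sum_j|e_j|^2=\cO(|\bF\blam|^2).
\]
Each $y_i$ is bounded and needs at most one evaluation of $f$. Also $|\by|^2=\Theta(N)$, so a copy of $\ket{\by}$ costs $\cO(1)$ queries on average.

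Let $n_1$ and $n_2$ count the good inputs that are unpaired and paired. In (\ref{eq:bucket}) with unit weights, a good unpaired input produces $2^n$ entries $\pm1$. A good pair produces $2^{n-1}$ entries $\pm2$ and as many zeros. The sum of $\psi$ over these entries is $4^nV$, where
\[
V=2^{-n}\big(n_1\psi(1)+n_2\psi(2)/4\big)=\psi(1)+\vartheta\Delta+\cO(\eta).
\]
Here and in the next display, the constants in $\cO(\eta)$ do not depend on $\eta$.

For an upper bound, take $\lambda_j=v_j[1_{\rm fair}]$. All $e_j$ vanish. Only unfair inputs contribute to the first sum in $S$. Fair inputs that are not good produce entries of modulus at most $4$ in the last sum. Since $\eta2^k=4^n$ and $A\sqrt\eta$ does not depend on $\eta$,
\[
\inf S\le k4^n\big[V+100\eta\,\psi(4)+100\eta\,\psi(A\sqrt\eta)\big]=k4^n[V+\cO(\eta)].
\]

For a lower bound, put $v_j=v_j[1_{\rm good}]$ and $\xi_j=v_j[\omega]$. Here $\omega$ equals $\psi'(1)$ on good unpaired inputs, $\psi'(2)/2$ on good paired inputs, and $0$ elsewhere. Each entry of $\xi_k$ is a subgradient of $\psi$ at the corresponding entry of $v_k$.

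Each entry of $\xi_j$ has the form $\sum_xc_x\sigma(x)$ with $\sum_xc_x^2\le2G^2$. This is immediate for $j\le n$. For $j=n+i\le k$ we have $c_x^2\le G^2\eta2^{i-n}$, and $c_x$ is nonzero only for good $x$ with the first $i$ bits of $g(x)$ prescribed. There are at most $2^{m-i+1}$ such $x$. The $2k$th moment of each entry is therefore at most $(4kG^2)^k$. By Markov's inequality and a union bound, $\|\xi_j\|_\infty\le4G\sqrt k$ for all $j$, except with probability $(k+1)2^{-k}$.

By convexity, the last sum in $S$ is at least $k4^nV+\sum_{j>k}\langle\xi_j,\lambda_j-v_j\rangle$. The quantity $\langle\xi_j,\lambda_j-v_j\rangle$ changes by $\langle\xi_j,e_j\rangle$ from step $j-1$ to step $j$. Move each term back by $2k$ steps, and note that $v_0=v_0[1]$ on the support of $\xi_0$. This gives
\[
\sum_{j>k}\langle\xi_j,\lambda_j-v_j\rangle\ \ge\ -G\sqrt\eta\sum_{j\le0}\|\lambda_j-v_0[1]\|_1-4Gk^{3/2}\sum_j\|e_j\|_1 .
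\]
By (\ref{eq:spring}), the first two sums in $S$ cancel the right side at a cost of $\theta\eta$ for each of their fewer than $4k2^k$ entries. Thus $\inf S\ge k4^n(V-4\theta)$.

For small enough $\eta$, the number $\inf S/(k4^n)$ is within $|\Delta|/10$ of $\psi(1)+\vartheta\Delta$. Since $k4^n/N\to\eta/10$, an estimate of $E$ within $\delta=\eta|\Delta|/100$ separates $\vartheta=0$ from $\vartheta\ge1/2$ for large $n$, by comparison with a fixed rational threshold. The reduction uses only finitely many rational constants that depend on $\rho$, so it runs in polynomial time. \hfill$\square$

\medskip
\emph{Remark}: These are worst-case results for models with nearly as many parameters as data points. They leave room for polynomial speedups when $M\ll N$, as in \cite{AG}, and for large speedups on special families of instances. In Theorems 1 and 2 the power of $\log N$ grows quickly with $1/\epsilon$, and the matrix $\bF$ is obtained by a probabilistic argument. We do not know whether an almost linear bound holds with the constant sparseness and precision of Theorem 3.

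\appendix

\section{The Permutations}\label{app:perm}
Choose $\pi_1,\dots,\pi_k$ independently and uniformly. Fix a set $S$ of size $1\le\ell\le n/B^2$, and reveal its $k\ell$ images one at a time. Call an image a repeat if its block was already met under the same permutation. Given the past, a repeat has probability at most $\ell B/(n-\ell)\le2/B$.

If (\ref{eq:expand}) fails for $S$, there are at least $k\ell/2$ repeats. For $B\ge64$, this has probability at most
\[
2^{k\ell}(2/B)^{k\ell/2}\le B^{-k\ell/4}\le n^{-8\ell}.
\]
There are at most $n^\ell$ sets of size $\ell$, and $\sum_{\ell\ge1}n^{-7\ell}<1$. Hence suitable permutations exist.

\section{Proof of Lemma 2}\label{app:mult}
Let $\bar\rho(t)=\Ex\,\rho(t+Y)$, where $Y$ has a smooth density supported on a short interval around $0$. The function $\bar\rho$ is smooth and convex. It is non-quadratic for a suitable $Y$, since otherwise $\rho$ would be a pointwise limit of polynomials of degree at most two. Choose $t_0$ with $\bar\rho'''(t_0)\ne0$. The function $\bar\rho''$ is nonnegative and has a nonzero derivative at $t_0$, so $\bar\rho''(t_0)>0$. Put
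\[
\bar g(u,v,z)=\frac14\sum_{\sigma_1,\sigma_2=\pm1}\bar\rho\big(t_0+\sigma_1\tau u+\sigma_2\tau v+\sigma_1\sigma_2\tau'z\big).
\]
We have $\partial_z\bar g(1,1,1)=0$ provided that
\[
\bar\rho'(t_0+2\tau+\tau')+\bar\rho'(t_0-2\tau+\tau')-2\bar\rho'(t_0-\tau')=0 .
\]
By the implicit function theorem, this equation has a solution
\[
\tau'=-\tau^2\,\bar\rho'''(t_0)/\bar\rho''(t_0)+o(\tau^2)\qquad(\tau\to0).
\]
Fix $\tau>0$ so small that $\tau'\neq0$ and $\bar\rho''$ is positive at all four arguments in $\bar g(1,1,1)$. The four linear forms in $\bar g$ span $\mathbb{R}^3$, so the Hessian of $\bar g$ at $(1,1,1)$ is positive definite. By the symmetry between $u$ and $v$, the gradient there has the form $(\alpha,\alpha,0)$. Let $g_0=\bar g(1,1,1)$.

Let $t_j$ be the $(j-\frac12)/P$ quantile of $t_0+Y$. A convex function is Lipschitz on compact sets, so $|g-\bar g|=\cO(1/P)$ on any fixed compact set. Both functions are invariant under $(u,v,z)\mapsto(au,a'v,aa'z)$, so we may assume that $a=a'=1$. Inequality (\ref{eq:gup}) now follows because $\bar g$ is locally Lipschitz.

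For (\ref{eq:glow}), consider the convex function $f=g-g_0-\alpha(u-1)-\alpha(v-1)$, and let $s$ be the distance from $(u,v,z)$ to $(1,1,1)$. We have $|f(1,1,1)|=\cO(1/P)$. There are constants $c_1,s_1>0$ such that
\[
f\ge c_1s^2-\cO(1/P)\ge\beta s-\beta^2/(4c_1)-\cO(1/P)\qquad(s\le s_1).
\]
For large $P$, convexity along rays from $(1,1,1)$ then gives $f\ge c_1s_1s/2-\cO(1/P)$ for all $s\ge s_1$. Since $s\ge|z-1|$, inequality (\ref{eq:glow}) holds with $\beta_0=c_1s_1/2$. \hfill$\square$

\section{Learning with Errors}\label{app:lwe}
We use the following form of Regev's problem \cite{Regev}. Let $q\ge4$ be a power of two, let $p=2d\log_2q$, and let $A$ be a uniform $p\times d$ matrix over $\mathbb{Z}_q$. Given $A$ and $b$, one must decide with bounded error whether $b$ is uniform or $b=As+e$ with $\|e\|_\infty\le q/(8p)$. This is believed to be hard for quantum computers when $q$ is a sufficiently large polynomial in $d$.

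Following the construction of claw-free functions in \cite{BCMVV}, put
\[
f(c,x,u)=Ax+cb+u\bmod q,\qquad c\in\{0,1\},\quad x\in\mathbb{Z}_q^d,\quad u\in\{0,\dots,q/4-1\}^p .
\]
For $x\ne0$, the entries of $Ax$ are independent and uniform on a subgroup that contains $q/2$. Each therefore lies in $(-q/4,q/4)$ modulo $q$ with probability at most $1/2$. By a union bound, $f(0,\cdot,\cdot)$ and $f(1,\cdot,\cdot)$ are injective, except with probability $q^d2^{-p}=q^{-d}$.

If $b$ is uniform, the same argument applied to $Ax+b$ shows that their images are disjoint, except with probability $q^{-d}$. Then $\vartheta=0$. If $b=As+e$, then $f(1,x,u)=f(0,x+s,u+e)$ whenever $u+e$ stays in the box. This holds for a fraction at least $1-p\|e\|_\infty/(q/4)\ge1/2$ of the vectors $u$, so $\vartheta\ge1/2$.

\end{document}
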